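# A Short Proof of Convergence and Optimality for Online Subspace Learning from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mardani, Mateos, and Giannakis proposed two online algorithms for nuclear-norm regularized matrix completion. Their main result is that the iterates become stationary for the factorized batch problem and, under a qualification inequality, optimal for the convex one. This paper gives a short, self-contained proof. Both algorithms are preconditioned stochastic-gradient recursions, and their cost depends on the data only through finitely many second-moment matrices. Convergence then follows from one Taylor expansion and the classical strong law of large numbers, without quasi-martingales, empirical processes, or compactness of the iterates. Optimality follows from an explicit bound on the objective gap. A separate argument shows that the curvature condition originally imposed on the second-order algorithm conflicts with the other original assumptions, and that it can be removed.

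## I. Introduction

Data streams from networks, imaging devices, and recommender systems are often incomplete, yet lie close to a low-dimensional subspace. Learning this subspace as the data arrive allows missing entries to be imputed without storing the past. It is then natural to ask whether an estimator that sees each datum once can match its batch counterpart.

This question was addressed in [1] for a recursive least-squares (RLS) tracker and a stochastic-gradient descent (SGD) tracker. The main result there has three parts. Each tracker drives the gradient of the factorized batch cost to zero [1, Props. 1 and 2], and a bound on the residual turns stationarity into asymptotic optimality [1, Prop. 3].

**Relation to prior work.** The convergence analysis in [1] refers for details to [2], and follows the method of [3]. A streamlined general version of that method appears in [4]; see also [5], [6]. It compares a surrogate with the empirical cost on a compact set, using five ingredients:

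1. a stability bound for the surrogate minimizers;
2. an empirical-process bound on the rate of uniform convergence;
3. the quasi-martingale convergence theorem;
4. a lemma on slowly varying sequences;
5. a passage from the gap between the two costs to the gap between their gradients.

The route taken here starts from an observation in [7, Sec. III-C]: an RLS subspace update is a second-order SGD step. That work concerns an unregularized loss, and infers convergence by referring to the general SGD literature. An asymptotic analogue for online expectation-maximization is [8, Prop. 6]. Descent on the expected cost is the classical way to analyze SGD [9], and it was combined with the slowly-varying-sequence lemma (see [11]) in [10]. Duality gaps are a standard certificate for nuclear-norm problems [12]. No novelty is claimed for these ideas individually.

**Contributions.** Section III proves all three parts of the main result. Of the five ingredients above only the fourth remains, and it is proved in two lines. Two facts make this possible. First, the dependence of the preconditioner on the current datum causes only a summable error. Second, the loss is globally smooth and is quadratic in the datum, so uniform convergence over all subspace matrices reduces to the ordinary strong law. The optimality proof needs no semidefinite reformulation, and it also bounds the objective error. Section IV, which is not needed for these proofs, strengthens the result for the RLS tracker.

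*Notation:* A prime denotes transposition, $\otimes$ the Kronecker product, and $\langle\cdot,\cdot\rangle$ the trace inner product. The Euclidean or spectral norm is $\|\cdot\|$, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. A $P\rho\times P\rho$ matrix acts on a $P\times\rho$ matrix through its stacked columns. Constants hidden in $O(\cdot)$ are deterministic and independent of time.

## II. Preliminaries and Problem Statement

At time $t$, the entries indexed by $\omega_t\subseteq\{1,\dots,P\}$ of a vector in $\mathbb R^P$ are observed. Let $\Omega_t$ be the corresponding diagonal $0/1$ matrix, and let $y_t=\Omega_ty_t$ be the observation padded with zeros. Set $Y_t:=[y_1,\dots,y_t]$, and let $\mathcal P_t$ multiply column $\tau$ of a $P\times t$ matrix by $\Omega_\tau$.

### A. The batch costs

For $\lambda>0$, the convex batch estimator solves

$$\text{(P1)}\qquad \min_X\ \Psi_t(X):=\tfrac12\|\mathcal P_t(Y_t-X)\|_F^2+\lambda\|X\|_* .$$

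Its factorized version sets $X=LQ'$ with $L\in\mathbb R^{P\times\rho}$, and replaces $\|X\|_*$ by $\frac12(\|L\|_F^2+\|Q\|_F^2)$. Define

$$g_t(L,q):=\tfrac12\|y_t-\Omega_tLq\|^2+\tfrac\lambda2\|q\|^2,\qquad \ell_t(L):=\min_q g_t(L,q).$$

Write $q_t(L)$ for the minimizer and $r_t(L):=y_t-\Omega_tLq_t(L)$ for its residual. Minimizing the factorized cost over $Q$ and dividing by $t$ gives

$$C_t(L):=\frac1t\sum_{\tau=1}^t\ell_\tau(L)+\frac{\lambda}{2t}\|L\|_F^2 .$$

As in [1], asymptotic stationarity of iterates $L[t]$ means that $\nabla C_t(L[t])\to0$.

### B. The online algorithms

The guarantees in [1] concern the case without forgetting. Both algorithms first compute $q[t]:=q_t(L[t-1])$. The second-order (RLS) tracker then sets

$$L[t]:=\arg\min_L\hat C_t(L),\qquad \hat C_t(L):=\frac1t\sum_{\tau=1}^t g_\tau(L,q[\tau])+\frac{\lambda}{2t}\|L\|_F^2. \tag{1}$$

The first-order (SGD) tracker sets

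$$L[t]:=L[t-1]-\frac1{\mu[t]}\Big(\nabla_Lg_t(L[t-1],q[t])+\frac\lambda tL[t-1]\Big),\qquad \mu[t]:=\sum_{\tau=1}^t\alpha_\tau, \tag{2}$$

where $\alpha_t$ may depend on the data up to time $t$.

## III. Performance Guarantees

The standing assumptions of [1] are the following.

- **(A1)** The pairs $(\omega_t,y_t)$ are independent and identically distributed.
- **(A2)** The vectors $y_t$ are uniformly bounded.
- **(A3)** The iterates $L[t]$ remain bounded.

The convergence proofs below use only (A1) and (A2). The initialization $L[0]$ is independent of the data, so by conditioning it may be taken deterministic. Let $\mathcal F_t$ denote the history up to time $t$, and let $F(L):=\mathbb E[\ell_1(L)]\ge0$ be the expected loss.

### A. Smoothness and descent

**Lemma 1.** *Under (A1) and (A2),*

$$\nabla\ell_t(L)=\nabla_Lg_t(L,q)\big|_{q=q_t(L)}=-r_t(L)q_t(L)',\qquad L'r_t(L)=\lambda q_t(L). \tag{3}$$

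*The functions $\ell_t$, $F$ and their gradients are bounded and Lipschitz on all of $\mathbb R^{P\times\rho}$, with deterministic constants independent of $t$. Almost surely (a.s.), $\frac1t\sum_{\tau\le t}\ell_\tau\to F$ and $\frac1t\sum_{\tau\le t}\nabla\ell_\tau\to\nabla F$ uniformly on $\mathbb R^{P\times\rho}$.*

*Proof.* The definition of $r=r_t(L)$ and the normal equations for $q=q_t(L)$ read

$$J(L)\begin{bmatrix}r\\ q\end{bmatrix}=\begin{bmatrix}y_t\\0\end{bmatrix},\qquad J(L):=\begin{bmatrix}I&\Omega_tL\\-L'\Omega_t&\lambda I\end{bmatrix}.$$

Since $v'J(L)v\ge\min(1,\lambda)\|v\|^2$ for all $v$, the inverse $J(L)^{-1}$ is uniformly bounded. It is also Lipschitz in $L$, by the identity

$$A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}. \tag{4}$$

Hence $r$ and $q$ are smooth, bounded, and Lipschitz in $L$. The chain rule, $\nabla_qg_t=0$, and $\Omega_tr=r$ give (3). Thus $\ell_t=\frac12\|r\|^2+\frac\lambda2\|q\|^2$ and $\nabla\ell_t=-rq'$ are bounded and Lipschitz. So are their expectations, which equal $F$ and $\nabla F$ by dominated convergence.

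Both $r$ and $q$ are linear in $y_t$. Therefore $\ell_t(L)$, and each entry of $\nabla\ell_t(L)$, has the form $y_t'A_{\omega_t}(L)y_t$ with deterministic, uniformly bounded matrices $A_\omega(L)$. Its time average is

$$\sum_{\omega\subseteq\{1,\dots,P\}}\Big\langle A_\omega(L),\ \frac1t\sum_{\tau=1}^t\mathbf 1\{\omega_\tau=\omega\}\,y_\tau y_\tau'\Big\rangle .$$

The finitely many sample averages here do not involve $L$, and the strong law applies to each. ∎

**Lemma 2.** *Assume (A1) and (A2). Let $L[t]$ and the symmetric matrices $H_t$ be $\mathcal F_t$-measurable, with $H_0:=0$. Suppose that for constants $c,c'>0$ and all $t\ge1$,*

$$H_t\succeq ctI,\qquad \|H_t-H_{t-1}\|\le c', \tag{5}$$

$$L[t+1]=L[t]-H_{t+1}^{-1}\nabla\ell_{t+1}(L[t])+O(t^{-3/2}). \tag{6}$$

*Then $\nabla F(L[t])\to0$ and $\nabla C_t(L[t])\to0$ a.s.*

*Proof.* Put $a_t:=\|\nabla F(L[t])\|_F$. The steps $L[t+1]-L[t]$ are $O(1/t)$, and (4)–(5) give $H_{t+1}^{-1}-H_t^{-1}=O(t^{-2})$. Since $\nabla F$ is bounded and Lipschitz, Taylor's formula yields

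$$F(L[t+1])=F(L[t])-\big\langle\nabla F(L[t]),\,H_t^{-1}\nabla\ell_{t+1}(L[t])\big\rangle+O(t^{-3/2}). \tag{7}$$

Given $\mathcal F_t$, the mean of $\nabla\ell_{t+1}(L[t])$ is $\nabla F(L[t])$. As $H_t\preceq c'tI$, the inner product in (7) has conditional mean at least $a_t^2/(c't)$. Taking expectations, summing, and using $F\ge0$ gives $\mathbb E\sum_t a_t^2/t<\infty$. Hence

$$\sum_t a_t^2/t<\infty\quad\text{a.s.} \tag{8}$$

Next, $|a_{t+1}-a_t|=O(1/t)$, so $|a_{t+1}^3-a_t^3|=O\big((a_t^2+a_{t+1}^2)/t\big)$ is a.s. summable. Thus $a_t$ converges, and (8) forces its limit to be zero.

Finally, $L[t]/t\to0$ because the steps vanish. Lemma 1 then gives $\nabla C_t(L[t])-\nabla F(L[t])\to0$ a.s. ∎

### B. Convergence of the second-order algorithm

**Proposition 1.** *Assume (A1) and (A2). If $\nabla^2\hat C_t\succeq cI$ for some $c>0$ and all $t$, then the iterates (1) satisfy $\nabla C_t(L[t])\to0$ a.s.*

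*Proof.* The quadratic $\Phi_t:=t\hat C_t$ has Hessian

$$H_t=\lambda I+\sum_{\tau=1}^t(q[\tau]q[\tau]')\otimes\Omega_\tau,\qquad t\ge1. \tag{9}$$

This satisfies (5), by hypothesis and because the $q[\tau]$ are bounded. Now $\Phi_{t+1}=\Phi_t+g_{t+1}(\cdot,q[t+1])$ and $\nabla\Phi_t(L[t])=0$, so (3) gives $\nabla\Phi_{t+1}(L[t])=\nabla\ell_{t+1}(L[t])$. One Newton step minimizes a convex quadratic, and hence

$$L[t+1]=L[t]-H_{t+1}^{-1}\nabla\ell_{t+1}(L[t]). \tag{10}$$

Lemma 2 applies. ∎

### C. Convergence of the first-order algorithm

**Proposition 2.** *Assume (A1) and (A2). If $0\le\alpha_t\le c'$ and $\mu[t]\ge ct$ for some $c,c'>0$ and all $t$, then the iterates (2) satisfy $\nabla C_t(L[t])\to0$ a.s.*

*Proof.* The matrices $H_t:=\mu[t]I$ satisfy (5). By (2) and Lemma 1,

$$\|L[t]\|_F\le\Big(1+\frac{\lambda}{ct^2}\Big)\|L[t-1]\|_F+O(1/t).$$

The product of the factors in parentheses converges, so $\|L[t]\|_F=O(1+\log t)$. The term $\lambda L[t-1]/(t\mu[t])$ in (2) is therefore $O(t^{-3/2})$. Together with (3) this gives (6), and Lemma 2 applies. ∎

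The further requirement in [1, Prop. 2], that $\alpha_t$ dominate the instantaneous curvature, is not needed.

**Remark 1 (Path-dependent constants).** In both propositions, $c$ and $c'$ may depend on the realization. Fix an integer $n\ge1$. From the first time at which (5) would fail with $(c,c')=(1/n,n)$, continue instead with $H_t:=H_{t-1}+I/n$ and recursion (10). Lemma 2 applies to this modified process, which equals the original one whenever no failure occurs. A countable union over $n$ gives the claim.

**Remark 2 (Tensor data).** The vectorization of a slice $A\,\mathrm{diag}(q)B'$ is $Lq$, where $L$ has columns $b_i\otimes a_i$. The PARAFAC loss in [1, Sec. V] is thus $\ell_t$ composed with a polynomial map of $(A,B)$. By the chain rule, the bounds and uniform limits of Lemma 1 hold for it on every ball. For bounded slices and factors confined to a ball, the proof of Lemma 2 therefore covers the tensor SGD algorithm, with step sizes as in Proposition 2.

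### D. Optimality

Let $R:=\mathcal P_t(Y_t-X)$. The optimality condition for (P1) is $R\in\lambda\,\partial\|X\|_*$, that is,

$$\|R\|\le\lambda,\qquad \lambda\|X\|_*-\langle R,X\rangle=0. \tag{11}$$

In this subsection $\lambda=\lambda_t>0$ may vary with time, and all batch quantities at time $t$ are formed with $\lambda_t$. As in [1, Appendix], let $Q[t]$ have rows $q_\tau(L[t])'$ for $\tau\le t$. Put $X[t]:=L[t]Q[t]'$ and $R[t]:=\mathcal P_t(Y_t-X[t])$.

**Proposition 3.** *Let $\{L[t]\}$ be any sequence satisfying (A3). Suppose that along a subsequence, (c1) $\nabla C_t(L[t])\to0$ and (c2) $\|R[t]\|\le\lambda_t$. Then, along that subsequence,*

$$0\le\frac{\Psi_t(X[t])-\min\Psi_t}{t}\le\frac{\lambda_t\|X[t]\|_*-\langle R[t],X[t]\rangle}{t}\le\delta_t:=\tfrac12\langle\nabla C_t(L[t]),L[t]\rangle\to0. \tag{12}$$

*In particular, $X[t]$ asymptotically satisfies the optimality conditions (11) of (P1) normalized by $t$.*

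*Proof.* Suppress the index $[t]$. The identities (3), which hold for arbitrary data, give $L'R=\lambda Q'$ and $t\nabla C_t(L)=\lambda L-RQ$. Pair the first with $Q'$ and the second with $L$ to get

$$\lambda\|Q\|_F^2=\langle R,X\rangle,\qquad \lambda\|L\|_F^2=\langle R,X\rangle+2t\delta_t. \tag{13}$$

If $X=U\Sigma V'$ is a compact singular value decomposition, then

$$\lambda\|X\|_*=\lambda\langle U'L,V'Q\rangle\le\tfrac\lambda2\big(\|L\|_F^2+\|Q\|_F^2\big)=\langle R,X\rangle+t\delta_t .$$

This is the third inequality in (12). For any $Z$, (c2) gives $\lambda\|Z\|_*\ge\langle R,Z\rangle$. By convexity of the fitting term,

$$\Psi_t(Z)\ge\tfrac12\|R\|_F^2-\langle R,Z-X\rangle+\langle R,Z\rangle=\Psi_t(X)-\big(\lambda\|X\|_*-\langle R,X\rangle\big).$$

This is the second inequality. Finally, $\delta_t\to0$ by (c1) and (A3). ∎

The argument is deterministic, so it applies path by path to either tracker, with or without acceleration.

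**Remark 3 (Semidefinite form).** In [1], optimality is expressed through the semidefinite reformulation of (P1), with primal and dual candidates

$$W=\begin{bmatrix}L\\Q\end{bmatrix}\begin{bmatrix}L\\Q\end{bmatrix}',\qquad M=\frac1{2t}\begin{bmatrix}\lambda I&-R\\-R'&\lambda I\end{bmatrix}.$$

That version follows as well. The Lagrangian is stationary by the choice of $M$, clearly $W\succeq0$, and $M\succeq0$ is equivalent to (c2). By (13), which is also the algebra used in [1], the complementarity residual $\langle M,W\rangle$ equals $\delta_t$.

This completes the proof of [1, Props. 1–3].

## IV. Removing the Curvature Condition

There is a substantive reason to avoid (A3) when $\lambda$ is fixed. By (3), $\langle\nabla\ell_t(L),L\rangle=-\lambda\|q_t(L)\|^2$, and so

$$\lambda\,\mathbb E\big[\|q[t+1]\|^2\,\big|\,\mathcal F_t\big]=-\langle\nabla F(L[t]),L[t]\rangle .$$

Suppose (A3) is added to the hypotheses of Proposition 1 or 2. The right side then tends to zero a.s. by Lemma 2, and bounded convergence gives $\mathbb E\|q[t]\|^2\to0$. Bounded iterates thus force the projection coefficients to vanish.

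For the RLS tracker, (9) further gives $\mathbb E[\operatorname{tr}\nabla^2\hat C_t]\to0$, which contradicts $\nabla^2\hat C_t\succeq cI$. Read literally, the hypotheses of [1, Prop. 1] therefore cannot all hold. The proof of Proposition 1 makes no use of this conflict. Moreover, the conclusion remains true when both conflicting hypotheses are deleted, as the Appendix shows.

**Proposition 4.** *Under (A1) and (A2) alone, the iterates (1) satisfy $\nabla C_t(L[t])\to0$ and $\|L[t]\|_F^2/t\to0$ a.s.*

By (13), $\delta_t\le\lambda\|L[t]\|_F^2/(2t)$. For fixed $\lambda$ and the iterates of Proposition 2 or 4, conclusion (12) therefore holds a.s. along any subsequence satisfying (c2), without (A3).

## V. Concluding Summary

The RLS and SGD subspace trackers are two instances of one preconditioned gradient recursion. A single descent estimate and the classical strong law establish convergence for both, and an explicit gap bound gives asymptotic optimality. Bounded independent and identically distributed data suffice for convergence of the RLS tracker. As in [1], the convergence results do not cover the accelerated SGD variant or a regularization parameter that grows with time.

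## Appendix

***Proof of Proposition 4.*** The first step uses a telescoping potential of the kind familiar from least-squares and adaptive-gradient analyses [13], [14]. The last step is the gap-to-gradient argument of [4]. Below, $K$ denotes a sufficiently large deterministic constant.

**(S1) The values $F(L[t])$ converge.** Equations (9) and (10) hold without the curvature condition. Put $d_t:=\operatorname{tr}H_t^{-1}-\operatorname{tr}H_{t+1}^{-1}$. Write $q=q[t+1]$, $r=r_{t+1}(L[t])$, and $D:=H_{t+1}-H_t=(qq')\otimes\Omega_{t+1}$. Then

$$H_t^{-1}-H_{t+1}^{-1}=H_{t+1}^{-1}\big(D+DH_t^{-1}D\big)H_{t+1}^{-1}\succeq H_{t+1}^{-1}DH_{t+1}^{-1}\succeq0,$$

so $\|H_t^{-1}-H_{t+1}^{-1}\|\le d_t$. The vectorized gradient in (10) is $v=-q\otimes r$. Since $r=\Omega_{t+1}r$, it satisfies $vv'\preceq\|r\|^2D$. Consequently

$$\|L[t+1]-L[t]\|_F^2=\operatorname{tr}\big(H_{t+1}^{-1}vv'H_{t+1}^{-1}\big)\le\|r\|^2d_t .$$

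Thus (7) holds with remainder $O(d_t)$. Its inner product has nonnegative conditional mean, so $F(L[t])+K\operatorname{tr}H_t^{-1}$ is a nonnegative supermartingale and converges a.s. The trace is nonincreasing and nonnegative, and hence $F(L[t])$ has an a.s. limit $F_\infty$.

**(S2) The surrogate gap vanishes.** The variables $\ell_{t+1}(L[t])-F(L[t])$ are bounded martingale differences. Their averages tend to zero a.s., by Azuma's inequality and the Borel–Cantelli lemma. Summing

$$\Phi_{t+1}(L[t+1])\le\Phi_{t+1}(L[t])=\Phi_t(L[t])+\ell_{t+1}(L[t])$$

therefore gives $\limsup_t\hat C_t(L[t])\le F_\infty$. On the other hand, $h_t:=\hat C_t-C_t$ is nonnegative everywhere, and Lemma 1 gives

$$\hat C_t(L[t])=F_\infty+o(1)+\frac{\lambda}{2t}\|L[t]\|_F^2+h_t(L[t])\quad\text{a.s.}$$

Both $\|L[t]\|_F^2/t$ and $h_t(L[t])$ must then tend to zero.

**(S3) The gradient vanishes.** By Lemma 1 and boundedness of the $q[\tau]$, the gradient $\nabla h_t$ is $K$-Lipschitz for all $t$. For every $L$,

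$$0\le h_t\big(L-K^{-1}\nabla h_t(L)\big)\le h_t(L)-\frac1{2K}\|\nabla h_t(L)\|_F^2 .$$

Since $\nabla\hat C_t(L[t])=0$, it follows that $\|\nabla C_t(L[t])\|_F^2\le2Kh_t(L[t])\to0$ a.s. ∎
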